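# AN ORACLE INEQUALITY FOR TIME VARYING EXTREMES WITH UNKNOWN BANDWIDTH AND THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Monitoring the extremes of a signal requires following its tail index through time. For independent observations $X_{t_1},\dots,X_{t_n}$, Durrieu, Grama, Pham and Tricot bounded the Kullback-Leibler loss of a local Pareto fit, with a given bandwidth $h$ and threshold $\tau$, by $\log n/\bar n$ plus a modelling bias. Here $\bar n$ is the mean number of exceedances in the window. We construct an estimator which is given neither $h$ nor $\tau$. For asymptotically Pareto tails and for the loss averaged over time, it competes with an oracle who chooses both anew at every time, and its stochastic term is $1/\bar n$. The price is an additive remainder $V\log n/n$, where $V$ is the total variation of the return period of the oracle's threshold. We prove that this remainder has the exact order. As an application, the estimator attains the minimax rate, with no logarithmic loss, in the Hall model with unknown and time varying smoothness and second order exponents.

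## 1. INTRODUCTION

Sensors placed in the environment produce long records whose largest values carry the alarm. In the study of Durrieu et al. (2013), the record is the closing speed of oyster valves, and a change in its extremes may reveal a change in the water. A tail estimate from such a record rests on two choices: how far to look in time, and how high to look in the sample. Good choices are unknown and need not stay the same along the record.

Durrieu et al. (2013) fit a Pareto law above a threshold $\tau$, using kernel weights $W_{t,h}(t_j)$ of bandwidth $h$. Their main result, Theorem 3.1, states that for deterministic $h,\tau,\theta$ the fitted parameter satisfies

$$\mathcal K(\widehat\theta_{t,h,\tau},\theta)=O_{\mathbb P}\Big(\frac{\log n}{\bar n_{t,h,\tau}}+\frac1{\bar n_{t,h,\tau}}\sum_{j}W_{t,h}(t_j)\,S_{t_j}(\tau)\,\chi^2(F_{t_j,\tau},G_{\tau,\theta})\Big),\tag{1.1}$$

provided that $\bar n_{t,h,\tau}=\sum_jW_{t,h}(t_j)S_{t_j}(\tau)\to\infty$. The notation is recalled in Section 2. They then select $\tau$ from the data, while $h$ must still be supplied. A cross-validated bandwidth is implemented in Durrieu et al. (2018), but we know of no oracle inequality for it.

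For identically distributed data, the choice of the threshold is studied by Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). Its minimax price is a power of $\log\log n$. For a varying index, Gardes and Girard (2008), de Haan and Zhou (2021) and Li and Peng (2026) prove limit theorems with a prescribed bandwidth and sample fraction. The closest integrated risk bounds we know are those of Farkas et al. (2021) for regression trees. They contain a squared logarithm, and the threshold is an input common to all values of the covariate.

The joint choice has a specific difficulty. A narrow window with a low threshold and a wide window with a high threshold may share almost no exceedances, so that neither fit can be checked against the other. We therefore do not compare local fits. We climb through the thresholds, and at each level we correct the whole estimated curve where the new exceedances contradict it. The key fact is that a correction obeys an oracle inequality with leading constant one on the times at which the Pareto regime has been reached, whatever happens at the other times.

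Several ingredients are borrowed. Estimating the index from counts at geometric levels follows Carpentier and Kim (2015). Penalized dyadic partitions go back to Donoho (1997), and stagewise updating of an estimate appears in Belomestny and Spokoiny (2007). The use of a midpoint to gain a negative quadratic term comes from the theory of aggregation (Audibert (2007); Liang et al. (2015); Kanade et al. (2022)). We also use standard cross-fitting.

Section 2 defines the estimator. Section 3 states the oracle inequality and applies it to two models. Section 4 gives lower bounds, and Section 5 discusses the scope of the results. The proofs are collected in Section 6.

## 2. MODEL AND ESTIMATOR

Let $n\ge3$ and $t_i=i/n$. The observations $X_{t_1},\dots,X_{t_n}$ are independent, with distribution functions $F_{t_i}$ on $[1,\infty)$. No density is required. Put $S_t=1-F_t$ and, for $x\ge\tau$,

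$$F_{t,\tau}(x)=1-\frac{S_t(x)}{S_t(\tau)},\qquad G_{\tau,\theta}(x)=1-\Big(\frac x\tau\Big)^{-1/\theta}.$$

The Kullback-Leibler divergence between two Pareto laws is $\mathcal K(\theta',\theta)=\theta'/\theta-1-\log(\theta'/\theta)$. The tail index $\gamma_t$ of $F_t$ lies in a known interval $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, on which $\mathcal K(\theta',\theta)\asymp(\theta'-\theta)^2$. The loss of $\tilde\theta=(\tilde\theta_1,\dots,\tilde\theta_n)$ is

$$\mathcal L_n(\tilde\theta)=\frac1n\sum_{i=1}^n\mathcal K(\tilde\theta_i,\gamma_{t_i}).$$

Set $a=e^{\gamma_{\min}/2}$ and $\psi(\theta)=1/(1+a^{1/\theta})$. A Pareto variable of index $\theta$ which falls in $(u,a^2u]$ exceeds $au$ with probability $\psi(\theta)$. The function $\psi$ is smooth and $\psi'>0$, so it suffices to estimate $p_i=\psi(\gamma_{t_i})$.

Halve $\{1,\dots,n\}$ recursively, as evenly as possible, down to singletons. The intervals so obtained, the root included, are called nodes. A *tree* $\mathcal T$ is a possibly empty set of nodes of size at least two which contains all ancestors of its elements. Splitting the nodes of $\mathcal T$ partitions $\{1,\dots,n\}$ into $|\mathcal T|+1$ *leaves*. There are at most $4^s$ trees with $s$ nodes.

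Fix an integer $d\ge0$ and constants $\nu\in(0,1)$ and $\kappa>0$. For $f\in[0,1]^n$, let $E(\mathcal T,f)$ be the linear space of vectors which have the form $\lambda f_i+P(t_i)$ on each leaf. The real number $\lambda$ and the polynomial $P$ may depend on the leaf. Throughout, polynomials have degree at most $d$. Define

$$\pi(\mathcal T)=\kappa(|\mathcal T|+\log n),\qquad K=\lceil\log n\rceil,\qquad \mathcal N_i=\{1\le j\le n:|j-i|\le n^\nu\}.$$

The estimator $\widehat\theta$ is computed in four steps.

**Step 1.** Assign the indices independently and uniformly to three groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$.

**Step 2.** Let $m=\lceil n^{\nu/2}\rceil$. Let $X_i^*$ be the $m$-th largest observation with index in $\mathcal N_i\cap\mathcal I_1$, or $1$ if there are fewer than $m$. Let $\tilde\gamma_i$ be the projection of $\log X_i^*/\log m$ on $[\gamma_{\min},\gamma_{\max}]$. Put

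$$u_{i,k}=e^{k\tilde\gamma_i},\qquad \xi_{i,k}=1_{\{i\in\mathcal I_2,\ u_{i,k}<X_{t_i}\le a^2u_{i,k}\}},\qquad Y_{i,k}=1_{\{X_{t_i}>au_{i,k}\}}.$$

For each $i$, the layers $(u_{i,k},a^2u_{i,k}]$ are disjoint.

**Step 3.** Start from $f^0=0$. For $k=1,\dots,K$, let $f^k$ minimize

$$\sum_{i=1}^n\xi_{i,k}(Y_{i,k}-f_i)^2+\text{penalty}.\tag{2.1}$$

The candidates are $f^{k-1}$, with penalty $0$, and all $f\in E(\mathcal T,f^{k-1})\cap[0,1]^n$, with penalty $\pi(\mathcal T)$, for all trees $\mathcal T$. Ties are broken by a fixed rule.

**Step 4.** For $i\in\mathcal I_3$, project $f_i^K$ on $[\psi(\gamma_{\min}),\psi(\gamma_{\max})]$ and apply $\psi^{-1}$ to obtain $\widehat\theta_i$. Obtain the other coordinates from two further runs, with the groups permuted cyclically.

For each $k$, the best tree is found by bottom-up pruning, which takes $O(n)$ convex quadratic programs in $d+2$ variables.

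## 3. ORACLE INEQUALITY AND ASYMPTOTIC PROPERTIES

**3.1. Main result.** We use two conditions, with positive constants $A,L,c_{\min},c_{\max}$ which the estimator does not know.

**A1.** For $t\in\{t_1,\dots,t_n\}$ and $x\ge1$,

$$S_t(x)=c_tx^{-1/\gamma_t}(1+r_t(x)),\qquad c_{\min}\le c_t\le c_{\max},\tag{3.1}$$

where $|r_t(x)|\le A(1+\log x)^{-2}$.

**A2.** For every $i$, at least half of the $j\in\mathcal N_i$ satisfy $\gamma_{t_j}\ge\gamma_{t_i}-L/\log n$.

Let $\mathcal E$ be the set of $i$ such that $\gamma_{t_j}>\gamma_{t_i}+L/\log n$ for some $j\in\mathcal N_i$. If $\gamma$ is Hölder continuous of any positive order, then for large $n$ condition A2 holds and $\mathcal E$ is empty. If $\gamma$ is Hölder on each of finitely many intervals of positive length which partition $[0,1]$, then for large $n$ condition A2 holds and $|\mathcal E|=O(n^\nu)$. No regularity in time is asked of $c_t$ or $r_t$.

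The modelling bias has two parts. The bias in time is

$$\omega_i^2(h)=\max_{1\le l\le nh}\ \min_P\ \frac1l\sum_{j:|j-i|<l}(p_j-P(t_j))^2,$$

where $l$ is an integer and $P$ runs over the polynomials with values in $[0,1]$ at these $t_j$. In particular, $\omega_i(h)\le C\max_{|t_j-t_i|<h}|\gamma_{t_j}-\gamma_{t_i}|$.

The bias in the tail is

$$\Delta_i(\tau)=\int_{\tau\wedge x_n}^{x_n}\eta_{t_i}^2(x)\frac{dx}x,\qquad \eta_t(x)=\sup_{y\ge x}\|F_{t,y}-G_{y,\gamma_t}\|_\infty,\qquad x_n=(en)^{\gamma_{\max}}.$$

It uses only the Kolmogorov distance, so $4\eta_t^2(x)\le\sup_{y\ge x}\chi^2(F_{t,y},G_{y,\gamma_t})$.

An *oracle* is any choice of bandwidths $h_i\in[1/n,1]$, thresholds $\tau_i\ge1$ and numbers $R_i\ge1/S_{t_i}(\tau_i)$, for $i=1,\dots,n$. Thus $R_i$ bounds the return period of $\tau_i$. Put $V(R)=R_1+\sum_{i<n}|R_{i+1}-R_i|$ and

$$\mathcal O_n=\inf_{\text{oracles}}\Big\{\frac1n\sum_{i=1}^n\Big(\frac{R_i}{nh_i}+\omega_i^2(h_i)+\Delta_i(\tau_i)\Big)+\frac{\log n}n\,V(R)\Big\}.\tag{3.2}$$

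**Theorem 3.1.** *There is $\kappa_0$, depending only on $d$, such that the following holds for $\kappa\ge\kappa_0$. Under A1 and A2, for every $n\ge3$, with probability at least $1-1/n$,*

$$\mathcal L_n(\widehat\theta)\le C\Big(\mathcal O_n+\frac{|\mathcal E|}n\Big).\tag{3.3}$$

*The same bound holds for $\mathbb E\mathcal L_n(\widehat\theta)$. The constant $C$ depends only on $d,\nu,\kappa,\gamma_{\min},\gamma_{\max}$ and the constants in A1 and A2.*

*Proof.* The argument occupies Sections 6.1 and 6.2. □

To compare with (1.1), take $R_i=1/S_{t_i}(\tau_i)$. If the exceedance probabilities are comparable across the window, then $nh_i/R_i\asymp\bar n_{t_i,h_i,\tau_i}$. The first term in (3.2) is then the stochastic term of (1.1) without its logarithm, although both tuning parameters are now unknown. The remainder is negligible, for instance, when $R_i$ is constant and $\max_ih_i=o(1/\log n)$.

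From now on, $\kappa\ge\kappa_0$. In all lower bounds we assume that $\gamma_{\min}<\gamma_{\max}$ and $c_{\min}<1<c_{\max}$, and estimators may be randomized.

**3.2. Time varying Hall model.** Let $\beta_t\in(0,d+1]$ and $\rho_t>0$ be Hölder continuous functions on $[0,1]$, of any positive order. Let $\mathcal H$ be the class of families $(F_t)$ which have the form (3.1) for every $t$ and satisfy

$$|r_t(x)|\le Ax^{-\rho_t/\gamma_t},\qquad |\gamma_s-P_t(s)|\le L|s-t|^{\beta_t}\qquad(x\ge1,\ s,t\in[0,1]),\tag{3.4}$$

for some polynomials $P_t$. Define

$$\sigma_t=\frac{\beta_t}{1+\beta_t(2+1/\rho_t)},\qquad\varphi_n=\int_0^1n^{-2\sigma_t}\,dt.$$

**Theorem 3.2.** *As $n\to\infty$,*

$$\sup_{\mathcal H}\mathbb E\mathcal L_n(\widehat\theta)\asymp\inf_{\tilde\theta}\sup_{\mathcal H}\mathbb E\mathcal L_n(\tilde\theta)\asymp\varphi_n.$$

*Proof.* Both bounds are established in Section 6.3. □

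For constant $\beta\le1$ and $\rho$, Theorem 4.5 of Durrieu et al. (2013) gives the order $(\log n/n)^{2\sigma}$ at a fixed time, with a bandwidth that depends on $\beta$ and $\rho$. Theorem 3.2 gives $n^{-2\sigma}$ on average, without knowledge of either. By Markov's inequality, the loss of $\widehat\theta$ is therefore $o((\log n/n)^{2\sigma})$ outside a vanishing expected fraction of the times.

**3.3. Mixture of two Pareto distributions.** In this model the second order exponent does vary with time. Let

$$S_t(x)=qx^{-1/\gamma_t}+(1-q)x^{-1/\delta_t},\qquad x\ge1,$$

where $0<q<1$ and the functions $0<\delta_t<\gamma_t$ are Hölder of order $\beta\le1$ on $[0,1]$.

**Corollary 3.3.** *In this model, $\mathbb E\mathcal L_n(\widehat\theta)=O(\varphi_n)$ with $\beta_t=\beta$ and $\rho_t=\gamma_t/\delta_t-1$.*

*Proof.* Here $c_t=q$ and $r_t(x)=(1/q-1)x^{-\rho_t/\gamma_t}$, so the upper bound of Theorem 3.2 applies. □

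## 4. THE PRICE OF AUTOMATIC SELECTION

**4.1. Exactness of the remainder.** The term $V(R)\log n/n$ has no counterpart in (1.1). It is nevertheless unavoidable, whether the variation comes from one excursion of the threshold or from many.

**Theorem 4.1.** *Let $\alpha>0$, $\alpha'\ge0$ and $\alpha+\alpha'<1$. There are $c,\epsilon>0$ and, for all large $n$, a finite set $\mathcal M_n$ of families satisfying A1 and A2 with $\mathcal E=\emptyset$, each equipped with an oracle, such that:*

*(i) $F_{t_j,\tau_i}=G_{\tau_i,\gamma_{t_i}}$ and $S_{t_j}(\tau_i)\asymp1/R_i$ whenever $|t_j-t_i|<h_i$. In particular, the bias terms in (1.1) and (3.2) vanish for kernels supported in $[-1,1]$.*

*(ii) $\max_iR_i=n^\alpha$, $V(R)=V_n\asymp n^{\alpha+\alpha'}$ and $\sum_iR_i/(nh_i)\le n^{-\epsilon}V_n$.*

*(iii) Every estimator satisfies $\displaystyle\max_{\mathcal M_n}\mathbb E\mathcal L_n(\tilde\theta)\ge c\,\frac{\log n}n\,V_n$.*

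*Proof.* The families are constructed in Section 6.4. □

On $\mathcal M_n$, the bound (3.3) is therefore sharp up to a constant, including its logarithm. By (i) and (ii), the time average of the right side of (1.1) is smaller than this risk by a power of $n$. Hence no estimator can attain that right side in expectation at all times and for all oracles.

**4.2. The need for a condition.** The bound (1.1) does not use A1 or A2. With unknown tuning parameters, they cannot both be dropped.

**Proposition 4.2.** *For any sequence of estimators there is a sequence of families, made of Pareto laws or mixtures of two such laws with indices in $[\gamma_{\min},\gamma_{\max}]$, for which $\mathcal O_n\to0$ and $\liminf\mathbb E\mathcal L_n(\tilde\theta)>0$.*

*Proof.* This is shown in Section 6.5. □

## 5. CONCLUDING REMARKS

*What is gained:* one estimator competes with all time varying bandwidths and thresholds. The logarithm leaves the stochastic term and survives only in a remainder whose order is exact.

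*What is changed:* the loss is averaged over time, and conditions A1 and A2 are imposed. The tail bias is integrated over the levels above the threshold. This costs a constant factor when $\eta_t$ decays like a power, and at most a factor $\log n$ in general. We do not know whether $\Delta_i(\tau)$ can be replaced by $\eta_{t_i}^2(\tau)$.

*Other tails:* A1 and A2 serve only to place and weight the layers. The underlying inequality, Proposition 6.3, holds for arbitrary independent observations.

*Practice:* the constants have not been optimized, and no numerical study is attempted here.

## 6. SUPPLEMENTARY MATERIALS

A subscript $i$ or $j$ on $X,S,\gamma,c,\eta$ stands for $t_i$ or $t_j$. The positive constants $c$ and $C$ may change from line to line.

**6.1. Auxiliary results.** We first study one update. Let $(\xi_i,Y_i)$ be independent pairs in $\{0,1\}^2$ with $\mathbb E\xi_i=w_i$ and $\mathbb E\xi_iY_i=w_ig_i$. Write

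$$\langle x,y\rangle=\sum_iw_ix_iy_i,\qquad\|x\|^2=\langle x,x\rangle,\qquad\|x\|_J=\|x1_J\|.$$

Fix $f,v\in[0,1]^n$ and put

$$\phi_i(y)=2(Y_i-v_i)y-\tfrac54y^2,\qquad U(z)=\sum_i\{\phi_i(\xi_iz_i)-\mathbb E\phi_i(\xi_iz_i)\}.$$

We use the following consequence of Theorem 1.1 of Klein and Rio (2005). Let $Z$ be the supremum, over a countable class, of sums of centered functions of independent variables. Suppose that each summand is bounded by $b$ in absolute value and that each sum has variance at most $s^2$. Then

$$\mathbb P\big(Z>2\mathbb EZ+s\sqrt{2y}+4by\big)\le e^{-y},\qquad y>0.\tag{6.1}$$

**Lemma 6.1.** *There is $\kappa_0=\kappa_0(d)$ such that, for $\kappa\ge\kappa_0$, with probability at least $1-3n^{-3}$,*

$$U(z)\le\tfrac18\|z\|^2+\tfrac12\pi(\mathcal T)\quad\text{for all trees }\mathcal T\text{ and all }z\in E(\mathcal T,f)\cap[-1,1]^n.$$

*Proof.* Fix $\mathcal T$. The dimension of $E(\mathcal T,f)$ is at most $D=(d+2)(|\mathcal T|+1)$. Let $U_r$ be the supremum of $U(z)$ over the above $z$ with $\|z\|\le r$. By continuity, it is a countable supremum.

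On $[-1,1]$, the function $\phi_i$ is $\frac92$-Lipschitz and $|\phi_i(y)|\le\frac{13}4|y|$. Symmetrization and contraction, with independent signs $\varepsilon_i$, give

$$\mathbb EU_r\le9\,\mathbb E\sup_z\sum_i\varepsilon_i\xi_iz_i\le9r\sqrt D.$$

For the last inequality, discard the coordinates with $w_i=0$, expand $z$ in a basis orthonormal for $\langle\cdot,\cdot\rangle$, and apply the Cauchy-Schwarz inequality. By (6.1), there is an absolute constant $C_1$ such that $U_r\le C_1(r\sqrt{D+y}+y)$ with probability at least $1-e^{-y}$.

For $x>0$ and $j\ge0$, take $r_j^2=C_02^j(D+x)$ and $y_j=x+j+1$. Then $D+y_j\le2r_j^2/C_0$. If the absolute constant $C_0$ is large enough, we obtain $U_{r_j}\le r_j^2/16$ for all $j$, with probability at least $1-e^{-x}$. Using the least $j$ with $\|z\|\le r_j$ gives

$$U(z)\le\tfrac18\|z\|^2+\tfrac1{16}C_0(D+x).$$

Choose $x=2|\mathcal T|+3\log n$, so that $D+x\le(d+5)(|\mathcal T|+\log n)$. Since $\sum_{s\ge0}4^se^{-2s}<3$, a union bound over trees proves the lemma with $\kappa_0=C_0(d+5)/8$. □

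Let $f'$ be the result of the update (2.1), applied to $f$ with the data $(\xi_i,Y_i)$. The next inequality has leading constant one and does not involve the values of $g$ on $J^+$.

**Proposition 6.2.** *Let $J^-,J^0,J^+$ partition $\{1,\dots,n\}$, and put $H=J^-\cup J^0$. Let $\mathcal T^*$ be a tree each of whose leaves lies in one of the three sets. Suppose that $v=f$ outside $J^0$ and that $v$ is a polynomial on each leaf in $J^0$. Put $\pi^*=0$ if $J^-=\{1,\dots,n\}$, and $\pi^*=\pi(\mathcal T^*)$ otherwise. On the event of Lemma 6.1, for every $p\in\mathbb R^n$,*

$$\|f'-p\|_H^2\le\|f-p\|_{J^-}^2+\|v-p\|_{J^0}^2+8\|g-p\|_H^2+2\pi^*.$$

*Proof.* Let $z=(f'-v)1_H$ and $Q(x)=\sum_i\xi_i(Y_i-x_i)^2$. Expanding the squares gives

$$\Gamma:=\tfrac12\{Q(f')-Q(f'-z)\}+\{Q(f')-Q(f'-z/2)\}=-\sum_i\phi_i(\xi_iz_i).$$

Hence $U(z)+\Gamma=\frac54\|z\|^2-2\langle g-v,z\rangle$, and

$$\begin{aligned}\|f'-p\|_H^2-\|v-p\|_H^2&=U(z)+\Gamma-\tfrac14\|z\|^2+2\langle g-p,z\rangle\\&\le\big\{U(z)-\tfrac18\|z\|^2\big\}+\Gamma+8\|g-p\|_H^2.\end{aligned}\tag{6.2}$$

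It remains to bound the first two terms on the right by $2\pi^*$. Let $\widehat{\mathcal T}$ be the selected tree, taken empty if the candidate with zero penalty is selected. Note that $f'-z$ and $f'-z/2$ lie in $[0,1]^n$.

Suppose first that $J^-=\{1,\dots,n\}$, so that $v=f$. If $f'=f$, both terms vanish. Otherwise $f'$ pays $\pi(\widehat{\mathcal T})$, the candidate $f'-z=f$ pays nothing, and $f'-z/2$ and $z$ belong to $E(\widehat{\mathcal T},f)$. Minimality gives $\Gamma\le-\frac12\pi(\widehat{\mathcal T})$, which cancels the bound of Lemma 6.1.

In the other case, every node of $\widehat{\mathcal T}\setminus\mathcal T^*$ lies inside a leaf of $\mathcal T^*$. Let $\mathcal T_H$ and $\mathcal T_+$ be the sets of these nodes which lie in $H$ and in $J^+$. Then $\mathcal T^*\cup\mathcal T_H$ and $\mathcal T^*\cup\mathcal T_+$ are trees, and

$$z\in E(\mathcal T^*\cup\mathcal T_H,f),\qquad f'-z\in E(\mathcal T^*\cup\mathcal T_+,f),\qquad f'-z/2\in E(\mathcal T^*\cup\mathcal T_H\cup\mathcal T_+,f).$$

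The penalty paid by $f'$ is at least $\kappa(|\mathcal T_H|+|\mathcal T_+|)$. Minimality therefore gives

$$Q(f')-Q(f'-z)\le\pi^*-\kappa|\mathcal T_H|,\qquad Q(f')-Q(f'-z/2)\le\pi^*.$$

Thus $\Gamma\le\frac32\pi^*-\frac\kappa2|\mathcal T_H|$. By Lemma 6.1, the braces in (6.2) are at most $\frac12\pi^*+\frac\kappa2|\mathcal T_H|$. The two bounds add up to $2\pi^*$. □

We now iterate over the levels in one run of the procedure. With $0/0=0$, put

$$q_{i,k}=S_i(u_{i,k})-S_i(a^2u_{i,k}),\qquad g_{i,k}=\frac{S_i(au_{i,k})-S_i(a^2u_{i,k})}{q_{i,k}},\qquad w_{i,k}=\frac{q_{i,k}}{2-\sum_{l=1}^{k-1}q_{i,l}}.$$

Consider deterministic levels $k_i\in\{1,\dots,K\}$, with maximum $k^*$. Let $J_k^-,J_k^0,J_k^+$ be the sets of $i$ with $k_i<k$, $k_i=k$ and $k_i>k$. For $k\le k^*$, let $\mathcal T_k$ be a deterministic tree each of whose leaves lies in one of these three sets. Let $v^*\in[0,1]^n$ be deterministic and, for every $k$, polynomial on each leaf of $\mathcal T_k$ in $J_k^0$.

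**Proposition 6.3.** *For arbitrary laws $F_{t_i}$, the following holds with probability at least $1-3Kn^{-3}$. For all positive $\mu_1,\dots,\mu_K$ such that each sequence $(\mu_kw_{i,k})_{k_i\le k\le K}$ is nonincreasing,*

$$\sum_{i\in\mathcal I_3}\mu_Kw_{i,K}(f_i^K-p_i)^2\le\sum_{i=1}^n\mu_{k_i}w_{i,k_i}\Big\{(v_i^*-p_i)^2+8\sum_{k=k_i}^K(g_{i,k}-p_i)^2\Big\}+2\sum_{k\le k^*}\mu_k\pi(\mathcal T_k).$$

*Proof.* Let $\mathcal F_0$ be generated by $\mathcal I_1$ and $(X_j)_{j\in\mathcal I_1}$. Let $\mathcal F_k$ be generated by $\mathcal F_0$ and all pairs $(\xi_{i,l},\xi_{i,l}Y_{i,l})$ with $l\le k$. The criterion (2.1) involves the data only through such pairs, so $f^k$ is $\mathcal F_k$-measurable. Define

$$\mathcal U_k=\{i\notin\mathcal I_1:\xi_{i,l}=0\text{ for all }l<k\}.$$

These sets decrease with $k$ and contain $\mathcal I_3$.

Given $\mathcal F_0$, the pairs $(1_{\{i\in\mathcal I_2\}},X_i)$, $i\notin\mathcal I_1$, are independent. In each of them the first entry is a fair coin independent of the second. Conditioning on a separate function of each pair preserves independence between the pairs. So the pairs $(\xi_{i,k},\xi_{i,k}Y_{i,k})$ are independent given $\mathcal F_{k-1}$. As the layers are disjoint,

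$$\mathbb E(\xi_{i,k}\mid\mathcal F_{k-1})=1_{\{i\in\mathcal U_k\}}w_{i,k},\qquad\mathbb E(\xi_{i,k}Y_{i,k}\mid\mathcal F_{k-1})=1_{\{i\in\mathcal U_k\}}w_{i,k}g_{i,k}.$$

Apply Proposition 6.2 conditionally on $\mathcal F_{k-1}$, with $f=f^{k-1}$, with $v=v^*$ on $J_k^0$, and with $\mathcal T^*=\mathcal T_k$ (the empty tree if $k>k^*$). Put $\Phi_0=0$ and

$$\Phi_k=\sum_{i\in\mathcal U_k,\ k_i\le k}\mu_kw_{i,k}(f_i^k-p_i)^2.$$

The monotonicity of $\mathcal U_k$ and of $\mu_kw_{i,k}$ gives, outside an event of probability at most $3n^{-3}$,

$$\Phi_k\le\Phi_{k-1}+\sum_{i:k_i=k}\mu_kw_{i,k}(v_i^*-p_i)^2+8\sum_{i:k_i\le k}\mu_kw_{i,k}(g_{i,k}-p_i)^2+2\mu_k\pi(\mathcal T_k)1_{\{k\le k^*\}}.$$

Sum over $k$, and use $\mathcal I_3\subset\mathcal U_K$ and $\mu_kw_{i,k}\le\mu_{k_i}w_{i,k_i}$. □

**Lemma 6.4.** *Assume A1 and A2. There are a constant $k_0$ and numbers $\mu_k\asymp e^k$, $1\le k\le K$, such that for large $n$, with probability at least $1-n^{-2}$:*

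*(i) $u_{i,k}^{1/\gamma_i}\ge ce^k$ and $\mu_kw_{i,k}\le C$ for all $i$ and all $1\le k\le K$;*

*(ii) $(\mu_kw_{i,k})_{k_0\le k\le K}$ is positive and nonincreasing for all $i$;*

*(iii) $\mu_Kw_{i,K}\ge c$ for $i\notin\mathcal E$.*

*Proof.* By A1 and the monotonicity of $S_j$, we have $S_j(x)\asymp x^{-1/\gamma_j}$ uniformly in $j$ and $x\ge1$. Let $x_\pm=(M^{\pm1}m)^{\gamma_i}$ with $1\le M\le m$, so that $0\le\log x_\pm\le C\log n$. By A2, at least half of the $j\in\mathcal N_i$ satisfy $S_j(x_-)\ge cM/m$. If $i\notin\mathcal E$, all $j\in\mathcal N_i$ satisfy $S_j(x_+)\le C/(Mm)$. These constants do not depend on $M$.

Since $|\mathcal N_i|\asymp m^2$, we can fix $M$ so that the mean number of exceedances in $\mathcal N_i\cap\mathcal I_1$ is at least $2m$ for $x_-$, and, if $i\notin\mathcal E$, at most $m/2$ for $x_+$. Chernoff's bound shows that, with probability at least $1-2ne^{-m/6}$, we have $X_i^*>x_-$ for all $i$ and $X_i^*\le x_+$ for $i\notin\mathcal E$. On this event,

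$$\tilde\gamma_i\ge\gamma_i-\frac C{\log n}\ \text{ for all }i,\qquad\tilde\gamma_i\le\gamma_i+\frac C{\log n}\ \text{ for }i\notin\mathcal E.\tag{6.3}$$

The first inequality gives $u_{i,k}^{1/\gamma_i}\ge ce^k$ and $q_{i,k}\le Ce^{-k}$ for $k\le K$. For $k$ at least a constant $k_0$, condition A1 gives

$$e^kq_{i,k}=c_i(1-a^{-2/\gamma_i})\exp\{k(1-\tilde\gamma_i/\gamma_i)+O(k^{-2})\}.\tag{6.4}$$

Consequently, for $k_0<k\le K$,

$$\frac{w_{i,k}}{w_{i,k-1}}\le\frac{q_{i,k}}{q_{i,k-1}}(1+q_{i,k-1})\le e^{-1+\lambda_k},\qquad\lambda_k=C\Big(\frac1{\log n}+\frac1{k^2}\Big).$$

The sum $\lambda_1+\dots+\lambda_K$ is bounded. Take $\mu_k=\exp(k-\lambda_1-\dots-\lambda_k)$. Since $q_{i,k}/2\le w_{i,k}\le q_{i,k}$, assertions (i) and (ii) follow. Assertion (iii) follows from (6.4) and the second inequality in (6.3). □

**6.2. Proof of Theorem 3.1.** The loss is bounded and $\mathcal O_n\ge1/n$. We may therefore assume that $n$ is large, and the bound in expectation follows from the bound in probability. Fix an oracle which attains (3.2) within a factor $2$. We convert it into levels and trees, and then apply Proposition 6.3.

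*Choice of the levels.* Put $R_0=0$. Let $N(y)$ be the number of $i\in\{0,\dots,n-1\}$ for which exactly one of $R_i,R_{i+1}$ exceeds $y$. Then $\int_0^\infty N(y)\,dy=V(R)$.

Let $M\ge e^{k_0+1}$ be a constant to be fixed below. For each $k\ge1$, choose $y_k\in[e^{k-2}/M,e^{k-1}/M)$ at which $N$ is at most its average over this interval. Set $k_i=\max\{k:R_i>y_k\}$. Then

$$\sum_ke^kN(y_k)\le CV(R),\qquad MR_i<e^{k_i}<e^2MR_i,\qquad\{i:k_i\ge k\}=\{i:R_i>y_k\}.\tag{6.5}$$

In particular, $k_i>k_0$, and $N(y_k)\ge1$ for $k\le k^*$. If $k^*>K$, then $V(R)\ge\max_iR_i\ge cn$ and (3.3) is trivial. Assume from now on that $k^*\le K$.

*Choice of the trees.* Build $\mathcal T_k$ from the root down, splitting a node $I$ in either of two cases:

- (a) $I$ meets at least two of the sets $J_k^-,J_k^0,J_k^+$;
- (b) $I\subset J_k^0$ and more than half of the $i\in I$ satisfy $nh_i<|I|$.

Singletons are never split, because $nh_i\ge1$.

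A node of type (a) contains two consecutive indices from different sets. There are at most $N(y_k)+N(y_{k+1})$ such pairs, and each lies in at most $\lceil\log_2n\rceil$ nodes. A child has at most $2/3$ of the size of its parent, so the number of nodes of type (b) is at most

$$\sum_{i\in J_k^0}\ \sum_{I\ni i,\ |I|>nh_i}\frac2{|I|}\le6\sum_{i\in J_k^0}\frac1{nh_i}.$$

Together with (6.5), this yields

$$\sum_{k\le k^*}e^k\pi(\mathcal T_k)\le C\sum_i\frac{R_i}{nh_i}+CV(R)\log n.\tag{6.6}$$

Let $I\subset J_k^0$ be a leaf of $\mathcal T_k$. At least half of its points satisfy $nh_i\ge|I|$. Among them, choose $i$ with the least $\omega_i(h_i)$. Take $l=|I|$ in the definition of $\omega_i(h_i)$; the corresponding window contains $I$. Let $v^*$ equal the minimizing polynomial on $I$. Then

$$\sum_{j\in I}(v_j^*-p_j)^2\le|I|\,\omega_i^2(h_i)\le2\sum_{j\in I}\omega_j^2(h_j).\tag{6.7}$$

As $k$ varies, these leaves partition $\{1,\dots,n\}$, so this defines $v^*\in[0,1]^n$.

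*The tail bias.* Work on the event of Lemma 6.4. We have $\tau_i^{1/\gamma_i}\le C/S_i(\tau_i)\le CR_i$ and $u_{i,k_i-1}^{1/\gamma_i}\ge cMR_i$, with constants independent of $M$. Fix $M$ so large that $u_{i,k_i-1}\ge\tau_i$.

With $s(y)=S_i(yu_{i,k})/S_i(u_{i,k})$,

$$g_{i,k}=\frac{s(a)-s(a^2)}{1-s(a^2)}\in[0,1],\qquad p_i=\frac{a^{-1/\gamma_i}-a^{-2/\gamma_i}}{1-a^{-2/\gamma_i}}.$$

Since $|s(y)-y^{-1/\gamma_i}|\le\eta_i(u_{i,k})$, we obtain $|g_{i,k}-p_i|\le3\eta_i(u_{i,k})/(1-a^{-2/\gamma_{\max}})$. The function $\eta_i$ is nonincreasing, $\log(u_{i,k}/u_{i,k-1})\ge\gamma_{\min}$, and $u_{i,K}\le x_n$. Hence

$$\sum_{k=k_i}^K(g_{i,k}-p_i)^2\le C\Delta_i(\tau_i).\tag{6.8}$$

*Conclusion.* Insert Lemma 6.4 and (6.6)–(6.8) in Proposition 6.3. This gives

$$\sum_{i\in\mathcal I_3\setminus\mathcal E}(f_i^K-p_i)^2\le Cn\,\mathcal O_n.$$

For $i\in\mathcal I_3$ we have $\mathcal K(\widehat\theta_i,\gamma_i)\le C(f_i^K-p_i)^2$, and each $i\in\mathcal E$ contributes at most a constant. Add the bounds for the three runs. The total probability of failure is at most $3(n^{-2}+3Kn^{-3})\le1/n$. □

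**6.3. Proof of Theorem 3.2.** Divide $[0,1]$ into $B$ equal blocks. Take for $B$ the integer part of a power of $\log n$, large enough that $\beta$ and $\rho$ oscillate by $O(1/\log n)$ on each block. To a block with midpoint $s$ attach

$$b=n^{-\sigma_s},\qquad h=b^{1/\beta_s},\qquad\bar R=b^{-1/\rho_s}.$$

Uniformly over the blocks, $b$ and $h$ are bounded by a negative power of $n$. For $t$ within distance $1/B$ of the block,

$$\frac{\bar R}{nh}=b^2,\qquad h^{\beta_t}\asymp\bar R^{-\rho_t}\asymp n^{-\sigma_t}\asymp b.\tag{6.9}$$

In particular, $nh\to\infty$ and $B^{-1}\sum_{\text{blocks}}b^2\asymp\varphi_n$.

*Upper bound.* The polynomials $P_t$ are uniformly bounded on $[0,1]$, so their coefficients are bounded. Thus $\gamma$ is uniformly Hölder of some positive order. Condition A1 holds with a modified constant, and for large $n$ condition A2 holds with $\mathcal E=\emptyset$.

Extend $\psi$ from $[\gamma_{\min},\gamma_{\max}]$ to a smooth compactly supported function on $\mathbb R$. By (3.4), $\psi(\gamma_s)$ differs by $O(|s-t|^{\beta_t})$ from the Taylor polynomial of degree $d$ of $\psi\circ P_t$ at $t$. Near $t$, this polynomial has values in $[0,1]$.

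For $t_i$ in a block, take $h_i=h$, $\tau_i=\bar R^{\gamma_i}$ and $R_i=2\bar R/c_{\min}$. For large $n$ this is an oracle. Since $\eta_t(x)\le Cx^{-\rho_t/\gamma_t}$, we have

$$\omega_i^2(h_i)\le Ch^{2\beta_{t_i}},\qquad\Delta_i(\tau_i)\le C\bar R^{-2\rho_{t_i}}.$$

By (6.9), each summand in (3.2) is $O(b^2)$. Finally,

$$\frac{\log n}nV(R)\le C\log n\sum_{\text{blocks}}hb^2\le C\,(B\log n\,\max h)\,\varphi_n=o(\varphi_n).$$

Theorem 3.1 gives the upper bound.

*Lower bound.* We perturb the far tail only, in the manner of Hall and Welsh (1984) and Carpentier and Kim (2015). Let $H_{\theta,\theta',\tau}$ have survival function $x^{-1/\theta}$ on $[1,\tau]$ and $\tau^{-1/\theta}(x/\tau)^{-1/\theta'}$ beyond $\tau$. Put $\zeta=1/\theta-1/\theta'$. This law has the form (3.1) with index $\theta'$, and

$$c=\tau^{-\zeta},\qquad r(x)=\{(\tau/x)^\zeta-1\}1_{\{x\le\tau\}},\qquad\mathrm{KL}(H_{\theta,\theta',\tau},G_{1,\theta})=\tau^{-1/\theta}\mathcal K(\theta',\theta).\tag{6.10}$$

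Projection on $[\gamma_{\min},\gamma_{\max}]$ does not increase the loss. In all lower bounds we may therefore work with the squared error.

Place $\lfloor1/(Bh)\rfloor$ disjoint intervals of length $h$ in each block. Enumerate all of them as $(s_j,s_j+h_j)$, and let $b_j$ be the corresponding value of $b$. Fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)$, and a small $\epsilon>0$. For $\iota_j\in\{0,1\}$, put

$$\gamma_t=\gamma_{\min}+\epsilon\sum_j\iota_jb_j\,\chi\Big(\frac{t-s_j}{h_j}\Big),\qquad F_t=H_{\gamma_{\min},\gamma_t,\tau},$$

where $\tau=\bar R^{\gamma_{\min}}$ is computed in the block of $t$.

We check that these families lie in $\mathcal H$ for large $n$. In (6.10) we have $0\le\zeta\le C\epsilon b$, so $c_t\to1$. For $x\le\tau$,

$$|r_t(x)|\le C\epsilon b\log(\tau/x)\le C\epsilon b(\tau/x)^{\rho_t/\gamma_t}\le C\epsilon x^{-\rho_t/\gamma_t},$$

because $b\tau^{\rho_t/\gamma_t}\le b\bar R^{\rho_t}\le C$.

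Let $P_t$ be the Taylor polynomial of $\gamma$ at $t$ of degree $\lceil\beta_t\rceil-1$. Within distance $1/B$ of $t$, the derivative of order $l\le d+1$ of $\gamma-\gamma_{\min}$ is at most $C\epsilon h^{\beta_t-l}$ in absolute value. For $|s-t|\le h$, Taylor's formula gives $|\gamma_s-P_t(s)|\le C\epsilon|s-t|^{\beta_t}$. For $|s-t|>h$, the same bound holds for each Taylor term of $P_t(s)-\gamma_{\min}$, and also for $\gamma_s-\gamma_{\min}$. For the latter, when $|s-t|>1/B$, use $\max_jb_j\le B^{-(d+1)}$. Thus (3.4) holds for small $\epsilon$.

By (6.9) and (6.10), changing one $\iota_j$ gives two sample laws at Kullback-Leibler divergence at most $C\epsilon^2nhb^2/\bar R=C\epsilon^2$. For small $\epsilon$, their total variation distance is at most $1/2$. On the $j$-th interval, the two index vectors are at squared Euclidean distance at least $c\epsilon^2nh_jb_j^2$. Averaging over $\iota$ and adding these two-point bounds, as in Assouad's lemma, gives a risk of at least $c\epsilon^2\sum_jh_jb_j^2\asymp\varphi_n$. □

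**6.4. Proof of Theorem 4.1.** Put

$$\epsilon=\tfrac14\min(\alpha,1-\alpha-\alpha'),\qquad N=\lfloor n^{\alpha'}\rfloor,\qquad M=\lfloor n^\epsilon\rfloor,\qquad w=\lfloor n^{\alpha+\epsilon}\rfloor.$$

Cut $\{1,\dots,n\}$ into $NM$ consecutive cells of length at least $\ell=\lfloor n/(NM)\rfloor\ge n^{\alpha+3\epsilon}-1$. Arrange them in $N$ batches of $M$ cells. The $w$ central indices of a cell form its core. For a small constant $c_0>0$, let

$$b^2=c_0n^\alpha w^{-1}\log n,\qquad\theta=\gamma_{\min}+b,\qquad\tau=n^{\alpha\theta}.$$

A member of $\mathcal M_n$ is obtained by marking one core in each batch. The law of an observation is $G_{1,\gamma_{\min}}$ outside the cores, $G_{1,\theta}$ on unmarked cores, and $H_{\theta,\gamma_{\min},\tau}$ on marked cores. Since $b(\log n)^3\to0$, (6.10) shows that A1 and A2 hold for large $n$, with $\mathcal E=\emptyset$.

On marked cores, take $\tau_i=\tau$, $R_i=n^\alpha$ and $nh_i=\lfloor\ell/4\rfloor$. These windows stay inside their cells. Elsewhere, take $\tau_i=R_i=1$, and let $nh_i$ be the distance from $i$ to the nearest index with a different law. Since $\tau^{-1/\gamma_{\min}}\sim n^{-\alpha}$, assertion (i) holds. Moreover, $V(R)=1+2N(n^\alpha-1)$ and

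$$\sum_i\frac{R_i}{nh_i}\le C\frac{Nwn^\alpha}\ell+CNM\log n\le CNn^{\alpha-2\epsilon},$$

which gives (ii).

Choose the marks independently and uniformly. Within one batch, compare each of the $M$ possible laws with the law in which no core is marked. By (6.10), the divergence is

$$wn^{-\alpha}\mathcal K(\gamma_{\min},\theta)\le Cc_0\log n\le\tfrac14\log M$$

for small $c_0$. The other batches are independent of this batch and of its mark. By Fano's inequality, any guess of the mark is wrong with probability at least $1-(\frac14\log M+\log2)/\log M\ge\frac12$.

Two different marks give index vectors at squared distance $2wb^2$. Guess the mark whose vector is nearest to $\tilde\theta$ on the batch. A wrong guess forces a squared error of at least $wb^2/2$ there. Summing over the batches, the Bayes risk for $n\mathcal L_n$ is at least $cNwb^2\asymp V_n\log n$. This proves (iii). □

**6.5. Proof of Proposition 4.2.** Let $q=(\log n)^{-2}$. In the first model, all observations have the law $qG_{1,\gamma_{\max}}+(1-q)G_{1,\gamma_{\min}}$. Its index is $\gamma_{\max}$, and $\eta_t(x)\le q^{-1}x^{1/\gamma_{\max}-1/\gamma_{\min}}$. The oracle $h_i=1$, $\tau_i=n^{\gamma_{\max}/2}$, $R_i=\sqrt n/q$ shows that $\mathcal O_n\to0$.

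In the second model, draw the $\gamma_i$ independently, equal to $\gamma_{\max}$ with probability $q$ and to $\gamma_{\min}$ otherwise. Let $F_{t_i}=G_{1,\gamma_i}$. With probability tending to one, at most $2qn$ of the $\gamma_i$ equal $\gamma_{\max}$; call such a draw typical. Take $\tau_i=R_i=1$, and let $nh_i$ be the distance to the nearest index with a different law, or $n$ if there is none. For typical draws, $\mathcal O_n\le C(1+qn)n^{-1}\log n\to0$.

The marginal law of the sample is the same in both models. For every typical draw and every value of $\tilde\theta$,

$$\frac1n\sum_i\big\{(\tilde\theta_i-\gamma_i)^2+(\tilde\theta_i-\gamma_{\max})^2\big\}\ge\frac{1-2q}2(\gamma_{\max}-\gamma_{\min})^2.$$

Taking expectations shows that the risk is bounded away from zero either in the first model or for some typical draw. □
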